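# ON THE LOCAL CONTROLLABILITY OF A MAGNETICALLY ACTUATED SATELLITE IN AN EQUATORIAL ORBIT: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes small-time local controllability of a rigid satellite in a circular equatorial orbit. The satellite is subject to the gravity gradient torque and is actuated only by magnetorquers, in a constant field normal to the orbit. Its moments of inertia satisfy the triangle inequalities. If the coil axes and the field together span $\mathbb R^3$, the satellite is small-time locally controllable at every equilibrium, with exactly two exceptions: a spherical inertia tensor, and a flat body lying in the orbital plane. For the flat body we find the exact minimal time of local controllability, which may be infinite. At the unforced relative equilibrium we also classify all remaining coil arrangements. In particular, a single coil suffices there for an explicit exceptional family of bodies and coil directions.

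## 1. Introduction

When the linearization of a control system is not controllable, local controllability depends on higher-order terms, and no general criterion is known [3]. Sufficient conditions are provided by Lie bracket methods [2, 5] and by expansions of the end-point map [3, 4]. Necessary conditions usually detect a quadratic term of fixed sign [5–8]. For a given mechanical system, the two kinds of conditions often leave a gap.

Geometric methods were applied to spacecraft attitude control in [9]. For magnetic actuation, the results of [10–12] rely on the variation of the geomagnetic field along the orbit. With a single coil in a varying field, weak local controllability of the angular velocity is studied in [13]. On an equatorial orbit the field is constant, and the linear model is not controllable [11].

The closest work is that of Yevgenieva, Zuyev and Kalosha [1]. They consider the nonlinear equatorial model with three coils, at the equilibrium where the principal axes are aligned with the orbital frame. Using Sussmann's theorem [2], they prove small-time local controllability when $I_1\ne I_2+I_3$ and $I_2\ne I_3$. Their spanning brackets involve only the two coils orthogonal to the field. We know of no published result on small-time local controllability of the excluded bodies.

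We show that the first of these assumptions is necessary, and that the second can be dropped unless $I_1=I_2=I_3$. For bodies satisfying the triangle inequalities, we extend this criterion to all equilibria and, at the equilibrium of [1], to all coil arrangements. When $I_1=I_2+I_3$, we determine exactly the times in which local controllability holds.

The proofs are self-contained, but several ideas are borrowed. Regular zeros of a second-order expansion are used as in [4, Chapter 20]; see also [3, Chapter 8]. The rotation produced by a small loop is a geometric phase [14]. Letting the free dynamics turn a quadratic displacement is an idea from [15]. The use of interpolation inequalities to prove obstructions follows [6], and it is known from [5, 6] that cubic terms can override a quadratic obstruction.

## 2. Mathematical model

We use the model of [1], written in direction cosines instead of quaternions. Let $e_1,e_2,e_3$ be principal axes of the body and $I=\operatorname{diag}(I_1,I_2,I_3)$, with $I_i>0$. The right orthonormal orbital frame consists of the orbit normal $\eta_1$, the tangent $\eta_2$ and the zenith direction $\eta_3$. With $\omega$ the absolute angular velocity, the equations in body axes are

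$$
I\dot\omega+\omega\times I\omega=\beta\,u\times\eta_1+3\omega_0^2\,\eta_3\times I\eta_3,\qquad
\dot\eta_i=\eta_i\times(\omega+\omega_0\eta_1). \tag{1}
$$

Here $\omega_0\neq0$ is the orbital rate and $\beta\eta_1\ne0$ is the magnetic field. The state is $x=(\omega,\eta_1,\eta_2,\eta_3)\in\mathbb R^3\times SO(3)$. The magnetic moment $u$ takes values in the subspace $U\subset\mathbb R^3$ spanned by the coil axes. In [1], $U=\mathbb R^3$.

Every physical body satisfies the triangle inequalities

$$
2I_i\le I_1+I_2+I_3,\qquad i=1,2,3, \tag{2}
$$

and equality means that the body is flat with normal $e_i$.

Let $(x_e,u_e)$ be an equilibrium of (1) with $u_e\in U$, and put $J_{ij}=\langle\eta_i,I\eta_j\rangle$ at $x_e$. Then $\omega=-\omega_0\eta_1$, and projecting the first equation of (1) on $\eta_1$ gives $J_{23}=0$. Conversely, an attitude with $J_{23}=0$ is an equilibrium for a suitable $u_e$ whenever

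$$
U+\mathbb R\eta_1=\mathbb R^3\quad\text{at }x_e. \tag{3}
$$

Condition (3) holds for three independent coils, and for two coils whose plane does not contain the field.

We call the equilibrium *principal* if $J$ is diagonal. In that case we choose the principal axes so that $e_i=\eta_i$ at $x_e$, and we write

$$
a=I_1-I_2,\quad b=I_1-I_3,\quad K=I_1-I_2-I_3,\quad \nu=\frac{I_2-I_3}{I_1},\quad \mu=\frac{a+b}2-\frac{(a-b)^2}{2I_1}.
$$

The equilibrium studied in [1] is the principal one with $u_e=0$.

## 3. Main results

**Definition 1.** System (1) is *locally controllable in time $T$* at $(x_e,u_e)$ if for every $\varepsilon>0$ there is a neighborhood of $x_e$ in which any state $x^{(0)}$ can be steered to any state $x^{(1)}$ in time $T$ by a control $u\in L^\infty([0,T];U)$ with $\|u-u_e\|_\infty\le\varepsilon$. It is *small-time locally controllable* (STLC) if this holds for every $T>0$.

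This notion of STLC is equivalent to that of [1], because a trajectory may wait at $x_e$.

**Theorem 1.** *Let $(x_e,u_e)$ be an equilibrium satisfying (3). Assume that it is principal or that (2) holds. Then system (1) is STLC at $(x_e,u_e)$ if and only if neither of the following occurs:*

- *(S) $I_1=I_2=I_3$;*
- *(F) the equilibrium is principal and $I_1=I_2+I_3$.*

*If the system is STLC, then for every $T>0$ the controls can be chosen with*

$$
\|u-u_e\|_\infty\le C_T\big(|x^{(0)}-x_e|+|x^{(1)}-x_e|\big)^{1/2}. \tag{4}
$$

*At a principal equilibrium the exponent $1/2$ cannot be increased.*

In case (S) the system has a first integral. Case (F) is described by the next result.

**Theorem 2.** *Assume (3) and (F). Put $\rho_*=I_1/(3\sqrt{I_2I_3})$ and*

$$
T_*=\frac1{|\omega_0|}\int_{-\rho_*}^{\rho_*}\frac{d\rho}{1+3\nu\rho^2}\quad\text{if }\ \frac{I_3}{I_2}<\frac{3+\sqrt{13}}2,\qquad T_*=\infty\quad\text{otherwise}.
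$$

*System (1) is locally controllable in time $T$ if and only if $T>T_*$.*

*Remark.* For a thin disk, $T_*=4/(3|\omega_0|)$, about 21% of the orbital period. The obstruction for $T\le T_*$ persists for arbitrarily large controls, as long as the state stays close to $x_e$.

The last theorem treats the coil arrangements that violate (3). These include every single coil.

**Theorem 3.** *Assume (2). Let the equilibrium be principal with $u_e=0$, and let (3) fail. System (1) is STLC if and only if $\mu=0$ and $U$ contains a vector $(m_1,m_2,m_3)$ such that $m_1m_2m_3\neq0$ and*

$$
W:=m_2^2I_2(K^2+aI_2)+m_3^2I_3(K^2+bI_3)=0. \tag{5}
$$

*Remark.* These conditions can be met. The body with $I=\operatorname{diag}(200,29,209)$ is STLC with one coil directed along $(m_1,\sqrt{4807},\sqrt{9773})$, for any $m_1\ne0$.

In the proofs we take $\omega_0=\beta=1$. This is achieved by rescaling $t,\omega,u$, after reversing $\eta_1,\eta_2,e_1,e_2$ if $\omega_0<0$. The letters $c,C$ denote positive constants, and integrals without limits are over $[0,T]$.

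## 4. Small-time local controllability: Proof of Theorem 1

### 4.1. A normal form

We use the body frame that coincides with the orbital frame at $x_e$, so the inertia matrix is $J$. Write $\eta_1=(y_1,y_2,y_3)$ and

$$
y=(y_2,y_3),\qquad y_1=\sqrt{1-|y|^2},\qquad y\wedge\dot y=y_2\dot y_3-y_3\dot y_2 .
$$

In this subsection $e_i$ denote the axes of this frame. The vectors $n_j=e_j-\frac{y_j}{1+y_1}(e_1+\eta_1)$, $j=2,3$, complete $\eta_1$ to an orthonormal frame. Define $\varphi$, $p$ and $M$ by

$$
\eta_2=n_2\cos\varphi-n_3\sin\varphi,\quad \eta_3=n_2\sin\varphi+n_3\cos\varphi,\quad p=\langle J\omega,\eta_1\rangle,\quad M=\langle J\eta_1,\eta_1\rangle .
$$

Since $\dot\eta_1=\eta_1\times\omega$, we have $\omega=\Omega\eta_1+\dot\eta_1\times\eta_1$, where $M\Omega=p-\langle\dot\eta_1,\eta_1\times J\eta_1\rangle$. Thus $(y,\dot y,\varphi,p)$ are analytic coordinates near $x_e$. Moreover,

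$$
\Omega+1=\langle\dot\eta_3,\eta_2\rangle=\dot\varphi+\langle\dot n_3,n_2\rangle=\dot\varphi+\frac{y\wedge\dot y}{1+y_1}.
$$

Together with (1), this gives two equations that do not contain the control:

$$
\dot\varphi=1+\frac pM-\frac{\langle\dot\eta_1,\eta_1\times J\eta_1\rangle}M-\frac{y\wedge\dot y}{1+y_1},\qquad \dot p=-3\langle\eta_2,J\eta_3\rangle. \tag{6}
$$

Write the terms of $J_{11}\dot\varphi$ that contain $\dot y$ as $\alpha_2\dot y_2+\alpha_3\dot y_3$. Up to terms of second order,

$$
\begin{aligned}
M&\approx J_{11}+2J_{12}y_2+2J_{13}y_3, & \langle\eta_2,J\eta_3\rangle&\approx(J_{22}-J_{33})\varphi-J_{13}y_2-J_{12}y_3,\\
\alpha_2&\approx \frac{J_{11}J_{13}}M+\Big(J_{33}-\frac{J_{11}}2\Big)y_3, & \alpha_3&\approx-\frac{J_{11}J_{12}}M+\Big(\frac{J_{11}}2-J_{22}\Big)y_2 .
\end{aligned}
$$

Extend the definitions of $K$ and $\nu$ to all equilibria by

$$
K=\Big(\frac{\partial\alpha_3}{\partial y_2}-\frac{\partial\alpha_2}{\partial y_3}\Big)(0)=J_{11}-J_{22}-J_{33}+\frac{2(J_{12}^2+J_{13}^2)}{J_{11}},\qquad \nu=\frac{J_{22}-J_{33}}{J_{11}} .
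$$

Then $\alpha_2\dot y_2+\alpha_3\dot y_3=\frac d{dt}S(y)+\frac K2\,y\wedge\dot y+O(|y|^2|\dot y|)$, where $S$ is the sum of $J_{13}y_2-J_{12}y_3$ and a quadratic form. In the variable $z=(J_{11}\varphi-S(y),\ p+J_{11})^\top$, equations (6) become

$$
\dot z=F(z,y)+\begin{pmatrix}\frac K2\,y\wedge\dot y+O(|y|^2|\dot y|)\\0\end{pmatrix},\qquad F(z,y)=Az+By+O(|z|^2+|y|^2), \tag{7}
$$

$$
A=\begin{pmatrix}0&1\\-3\nu&0\end{pmatrix},\qquad B=\begin{pmatrix}2J_{12}&2J_{13}\\3(1-\nu)J_{13}&3(1+\nu)J_{12}\end{pmatrix}.
$$

In particular, $B=0$ exactly at principal equilibria. There $S=\frac{a-b}2y_2y_3$, $M=I_1-ay_2^2-by_3^2$, and

$$
\begin{aligned}
\langle\dot\eta_1,\eta_1\times I\eta_1\rangle&=by_3\dot y_2-ay_2\dot y_3+O(|y|^3|\dot y|),\\
\langle\eta_2,I\eta_3\rangle&=\tfrac12\big(b-a+O(|y|^2)\big)\sin2\varphi+\big(\tfrac{a+b}2y_2y_3+O(|y|^4)\big)\cos2\varphi .
\end{aligned}
$$

Hence, at a principal equilibrium,

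$$
\dot z=Az+P(y,\dot y)+r,\qquad P=\begin{pmatrix}\frac K2\,y\wedge\dot y-ay_2^2-by_3^2\\-3\mu y_2y_3\end{pmatrix}, \tag{8}
$$

$$
|r|\le C\big(|y|^4+|y|^3|\dot y|+|z||y|^2+|z|^3\big). \tag{9}
$$

Put $\Theta(t)=e^{(T-t)A}$, and let $\theta(t)$ be its first column. An *adjoint solution* is a row vector $\lambda(t)=\lambda(T)\Theta(t)$, that is, a solution of

$$
\dot\lambda_1=3\nu\lambda_2,\qquad\dot\lambda_2=-\lambda_1 .
$$

Along any trajectory starting at a principal equilibrium,

$$
\lambda(T)z(T)=\int\lambda\,(P+r)\,dt. \tag{10}
$$

### 4.2. A second-order test

**Lemma 1.** *Let a smooth map $\Phi$ between finite-dimensional spaces have a regular zero, that is, a zero at which its differential is onto. Then there are a compact set $\Sigma$ and $\kappa>0$ such that every continuous map $\Psi$ with $|\Psi-\Phi|\le\kappa$ on $\Sigma$ has a zero in $\Sigma$.*

*Proof.* Let $\Lambda$ be a continuous right inverse of $\Phi$ on a ball $|s|\le\kappa$, and let $\Sigma$ be its image. Apply Brouwer's theorem to $s\mapsto s-\Psi(\Lambda(s))$. ∎

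In the rest of this section we assume (3). The control enters $\ddot\eta_1$ through $\eta_1\times J^{-1}(u\times\eta_1)$. Near $x_e$, the map $u\mapsto u\times\eta_1$ sends $U$ onto $\eta_1^\perp$. The map $\tau\mapsto\eta_1\times J^{-1}\tau$ is invertible on $\eta_1^\perp$, because $J$ is positive definite. We may therefore regard $y$ as the input of (7). Any $y$ that is small in $C^2[0,T]$, together with any small $z(0)$, is realized by a control with

$$
\|u-u_e\|_\infty\le C(\|y\|_{C^2}+|z(0)|). \tag{11}
$$

Let $\mathcal Y=C_c^\infty((0,T);\mathbb R^2)$. For $y\in\mathcal Y$ and $z(0)=0$, Taylor expansion gives $z(T)=Ly+Q(y)+O(\|y\|_{C^1}^3)$, where $Q$ is quadratic and

$$
Ly=\int\Theta By\,dt,\qquad Q(y)=\frac K2\int\theta\;y\wedge\dot y\,dt+O(\|y\|_\infty^2). \tag{12}
$$

**Lemma 2.** *Suppose that $\Phi(y,h)=Q(y)+Lh$ has a regular zero on a finite-dimensional subspace of $\ker L\times\mathcal Y$. Then (1) is locally controllable in time $T$, and (4) holds.*

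*Proof.* Let $d=|x^{(0)}-x_e|+|x^{(1)}-x_e|>0$ and $\epsilon=(d/\vartheta)^{1/2}$, where $\vartheta>0$. Let $\hat y$ be the cubic polynomial whose values and derivatives at $0$ and $T$ are prescribed by $x^{(0)}$ and $x^{(1)}$. Start at $x^{(0)}$ with the input $\hat y+\epsilon y+\epsilon^2h$. Since $\|\hat y\|_{C^2}=O(d)$,

$$
\epsilon^{-2}\big(z(T)-z^{(1)}\big)=\Phi(y,h)+O(\epsilon+\vartheta)
$$

uniformly on compact sets of $(y,h)$. Fix a small $\vartheta$. For all small $d$, Lemma 1 gives an input with $z(T)=z^{(1)}$. Estimate (4) follows from (11). ∎

Vectors *positively span* $\mathbb R^2$ if no nonzero covector is nonpositive on all of them. By compactness, finitely many of them then have the same property. For a finite family the property survives small perturbations, and some combination with strictly positive coefficients vanishes.

**Lemma 3.** *Let the equilibrium be principal. The hypothesis of Lemma 2 holds unless some nonzero adjoint solution satisfies*

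$$
K\lambda_1(t)=0,\qquad\lambda(t)P(\bar y,0)\le0\qquad\text{for all }t\in[0,T],\ \bar y\in\mathbb R^2. \tag{13}
$$

*Proof.* Here $L=0$ and $Q(y)=\int\Theta P(y,\dot y)\,dt$. If (13) has no nonzero solution, finitely many of the vectors $\Theta(t)P(\bar y,0)$ and $\pm K\theta(t)$, with $0<t<T$, positively span $\mathbb R^2$. After a small perturbation, their times $t$ are distinct.

Let $\chi$ be a smooth bump concentrated near $t$, with $\int\chi^2=1$. Then $Q(\chi\bar y)$ approximates $\Theta(t)P(\bar y,0)$. For large $N$, the value of $Q$ at $s\mapsto\sqrt{2/N}\,\chi(s)(\cos Ns,\pm\sin Ns)$ approximates $\pm K\theta(t)$.

We obtain functions $y^j$ with disjoint supports such that the vectors $Q(y^j)$ positively span $\mathbb R^2$. The map $(c_j)\mapsto Q(\sum c_jy^j)=\sum c_j^2Q(y^j)$ has a zero with all $c_j>0$, and this zero is regular. ∎

### 4.3. Proof of Theorem 1

In case (S), $p$ is constant by (6). In case (F), the failure of STLC is proved in Section 5. Assume now that neither case occurs.

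*1) The equilibrium is principal.* Then $K\ne0$. A nonzero solution of (13) would have $\lambda_1\equiv0$, hence $\lambda_2\ne0$ and $\nu=0$. Then $\mu=a=b$, and this number is nonzero because (S) is excluded. So $\lambda P=-3\mu\lambda_2y_2y_3$ changes sign, contrary to (13). Lemmas 3 and 2 apply for every $T$.

By (8), trajectories starting at $x_e$ satisfy $|z(T)|\le C\|u-u_e\|_\infty^2$. Hence the exponent in (4) is optimal.

*2) The equilibrium is not principal, and (2) holds.* If $\eta_{1i}$ are the components of $\eta_1$ in principal axes, then

$$
J_{11}K=\sum_iI_i(2I_i-I_1-I_2-I_3)\,\eta_{1i}^2 .
$$

All three coefficients are nonpositive, and at most one vanishes. Since $\eta_1$ is not a principal axis, $K<0$.

If $L$ is onto, $(0,0)$ is a regular zero of $\Phi$. Otherwise $L$ has rank one, because $B\ne0$. Take a nonzero adjoint solution with $\lambda(T)L=0$, so that $\lambda B\equiv0$. If $\lambda_1\equiv0$, then $\nu=0$ and the second row of $B$ vanishes, which forces $B=0$. Hence $\int\lambda_1\chi^2\ne0$ for some bump $\chi$.

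Fix $h_0\in\mathcal Y$ with $Lh_0\ne0$. For suitable $c_N^\pm=O(1/N)$, the functions $y_N^\pm=\chi(t)(\cos Nt,\pm\sin Nt)-c_N^\pm h_0$ lie in $\ker L$. By (12),

$$
\lambda(T)Q(y_N^\pm)=\pm\frac{KN}2\int\lambda_1\chi^2\,dt+O(1).
$$

Thus $\lambda(T)Q$ is indefinite on a plane in $\ker L$ and has a regular zero $y^*$ there. Since $Q(y^*)\in\ker\lambda(T)=\operatorname{im}L$, we have $Q(y^*)=-Lh^*$ for some $h^*\in\mathbb Rh_0$. Then $(y^*,h^*)$ is a regular zero of $\Phi$, and Lemma 2 applies. ∎

## 5. Minimal time for a flat body: Proof of Theorem 2

Now $K=0$, $a=I_3$, $b=I_2$ and $\mu=2I_2I_3/I_1$. With $Y_2=\sqrt{I_3}\,y_2$ and $Y_3=\sqrt{I_2}\,y_3$,

$$
-\lambda P=\lambda_1(Y_2^2+Y_3^2)+\frac{2\lambda_2}{\rho_*}Y_2Y_3. \tag{14}
$$

The least eigenvalue of this form is $\lambda_1-|\lambda_2|/\rho_*$. Where $\lambda_1>0$, the ratio $\rho=-\lambda_2/\lambda_1$ satisfies

$$
\dot\rho=1+3\nu\rho^2. \tag{15}
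$$

Since $1+3\nu\rho_*^2=(I_2^2+3I_2I_3-I_3^2)/(3I_2I_3)$, the right-hand side of (15) is positive on $[-\rho_*,\rho_*]$ exactly when $T_*<\infty$. In that case $T_*$ is the time needed to cross this interval.

*1) Let $T>T_*$.* A nonzero solution of (13) would have $\lambda_1>0$ and $|\rho|\le\rho_*$ on $[0,T]$, which is impossible. Lemmas 3 and 2 give local controllability.

*2) Let $T\le T_*$.* Put $d(t)=\min(t,T-t)$ and solve (15) with $\rho(T/2)=0$. We claim that

$$
\rho_*-|\rho(t)|\ge c\,d(t)\quad\text{on }[0,T].
$$

If $T_*<\infty$, this holds because $\rho$ is odd about $T/2$, stays in $[-\rho_*,\rho_*]$, and has derivative bounded below by a positive constant. If $T_*=\infty$, then $\rho$ stays strictly between the constant solutions $\pm(-3\nu)^{-1/2}$, which lie in $[-\rho_*,\rho_*]$.

For the adjoint solution $\lambda_1=\exp(-3\nu\int_0^t\rho)$, $\lambda_2=-\rho\lambda_1$, formula (14) now gives $\lambda P\le-c\,d(t)|y|^2$.

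Consider any trajectory with $x(0)=x_e$, $y(T)=0$ and $|x(t)-x_e|\le\varepsilon$. Put $E=\int d(t)|y|^2dt$ and $X=\int|y|^2dt$. Since $y$ vanishes at both ends, $|y|\le C\varepsilon d(t)$. The Cauchy–Schwarz inequality gives

$$
X\le C\varepsilon\int d(t)|y|\,dt\le C\varepsilon E^{1/2}.
$$

As $K=0$, equation (8) and Gronwall's inequality give $|z|\le CX$. By (9), $\int|r|\,dt\le C(\varepsilon^2E+X^2)\le C\varepsilon^2E$. Therefore (10) yields

$$
\lambda(T)z(T)\le-(c-C\varepsilon^2)E\le0
$$

for small $\varepsilon$. No such trajectory reaches a state with $y=0$ and $\lambda(T)z>0$. Controls close to $u_e$ keep the state close to $x_e$, so local controllability in time $T$ fails. ∎

## 6. The remaining coil arrangements: Proof of Theorem 3

### 6.1. The constraint on $y$

Throughout this section the state and the control are small. We claim that

$$
\begin{aligned}
I_3\ddot y_2-K\dot y_3+ay_2&=u_2-u_1y_2+O(R),\\
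I_2\ddot y_3+K\dot y_2+4by_3&=u_3-u_1y_3+O(R),
\end{aligned} \tag{16}
$$

where $R=(|y|+|\dot y|)(|z|+|y|^2+|y||\dot y|)+|u||y|^2$.

The terms with $u$ come from expanding $\eta_1\times I^{-1}(u\times\eta_1)$. The other linear terms follow from (1) with $\omega_2\approx\dot y_3-y_2$, $\omega_3\approx-\dot y_2-y_3$ and $\eta_3\approx(-y_3,\varphi,1)$.

The part of $\ddot y$ without $u$ is analytic and has degree at most two in $\dot y$. It is also odd in $(y,\dot y)$. Indeed, reversing $(y,\dot y)$ at fixed $z$ replaces $(\omega,\eta_1,\eta_3)$ by $(\Gamma\omega,\Gamma\eta_1,-\Gamma\eta_3)$, where the rotation $\Gamma=\operatorname{diag}(1,-1,-1)$ commutes with $I$. These properties give the remainder in (16).

If $U\subset\mathbb Re_1$, the set $y=\dot y=0$ is invariant and the system is not STLC. Otherwise $U+\mathbb Re_1$ is spanned by $e_1$ and a unit vector $m=(0,m_2,m_3)$. Write $u=u_1e_1+u_0m$ and

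$$
D=m_2^2I_2+m_3^2I_3,\quad v=m_2y_2+m_3y_3,\quad w=m_2I_2y_3-m_3I_3y_2,\quad\zeta=\dot w+Kv .
$$

Then $Dy_2=m_2I_2v-m_3w$, $Dy_3=m_3I_3v+m_2w$, and $D\,y\wedge\dot y=v\dot w-w\dot v$. The variables $(v,\dot v,w,\zeta,z)$ are coordinates, and (16) gives

$$
\begin{aligned}
\ddot v&=\frac D{I_2I_3}u_0+O(|y|+|\dot y|),\\
D\dot\zeta&=m_2m_3(aI_2-4bI_3)v-(am_3^2+4bm_2^2)w+Df,\\
Df&=u_1\big(m_2m_3(I_2-I_3)v-w\big)+O(R).
\end{aligned} \tag{17}
$$

Consider a trajectory with $x(0)=x_e$ and $v(T)=0$. Since $|\dot\zeta|+|\dot z|\le C(|y|+|z|)$, Gronwall's inequality gives

$$
|w(t)|+|\zeta(t)|+|z(t)|\le C\int_0^t|v|\,ds, \tag{18}
$$

with $C$ uniform for bounded $T$. Express $P$ through $v,w$, use $v\dot w-w\dot v=2v(\zeta-Kv)-\frac d{dt}(vw)$, and integrate by parts. This gives

$$
D^2\int\lambda P\,dt=\int\big(g_0v^2+g_1vw+g_2w^2+KD\lambda_1v\zeta\big)dt, \tag{19}
$$

where

$$
\begin{aligned}
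g_0&=-W\lambda_1-3\mu m_2m_3I_2I_3\lambda_2,\\
g_1&=2m_2m_3(aI_2-bI_3)\lambda_1+G_2\lambda_2,\qquad G_2=\tfrac32KD\nu-3\mu(m_2^2I_2-m_3^2I_3),\\
g_2&=-(am_3^2+bm_2^2)\lambda_1+3\mu m_2m_3\lambda_2 .
\end{aligned}
$$

The coefficient $g_0$ vanishes for every $\lambda$ exactly when

$$
W=0,\qquad\mu m_2m_3=0. \tag{20}
$$

Suppose that (20) holds. Then $K<0$, because $K\le0$ by (2), and $K=0$ gives $W>0$. Put

$$
\sigma=\frac{m_2m_3(aI_2-4bI_3)}{KD},\qquad k=-\frac{am_3^2+4bm_2^2}D-\sigma^2,\qquad\xi=\zeta+\sigma w .
$$

By (17),

$$
\dot w=\xi-\sigma w-Kv,\qquad\dot\xi=\sigma\xi+kw+f. \tag{21}
$$

The integrand in (19) becomes $g_2w^2+Gvw+KD\lambda_1v\xi$, where $G=m_2m_3(aI_2+2bI_3)\lambda_1+G_2\lambda_2$. Substitute $Kv=\xi-\sigma w-\dot w$ and integrate the terms with $\dot w$ by parts:

$$
\begin{aligned}
D^2\int\lambda P\,dt={}&\int\Big[Hw^2+D\lambda_1(wf+\xi^2)+\Big(D\dot\lambda_1+\frac GK\Big)w\xi\Big]dt\\
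&-\Big[D\lambda_1w\xi+\frac{Gw^2}{2K}\Big]_{t=T},
\end{aligned} \tag{22}
$$

where $H=g_2+Dk\lambda_1+(\frac12\dot G-\sigma G)/K$.

**Lemma 4.** *Under (2) and (20), $H$ is a nonzero linear form in $(\lambda_1,\lambda_2)$.*

*Proof.* Suppose first that $m_2m_3\ne0$. Then $\mu=0$, and the coefficient of $\lambda_2$ in $H$ is $9\nu bI_3m_2m_3/K$. If $\nu b=0$, the relation $I_1(a+b)=(a-b)^2$ forces $a=b=0$. Then $W=K^2D>0$, a contradiction.

For the other two cases we use the identities $\mu-K\nu/2=b(1-\nu)$ and $\mu+K\nu/2=a(1+\nu)$. If $m_3=0$, then

$$
H=-b\Big[5-\frac{3I_2(1-\nu)}{2K}\Big]\lambda_1 .
$$

The bracket is at least $5$, since $K<0$ and $\nu\le1$. Also $b\ne0$, since otherwise $W=I_1I_2^2$.

If $m_2=0$, write $K=-\tau I_3$. The equation $W=0$ gives $I_1=(1-\tau^2)I_3$ and $I_2=\tau(1-\tau)I_3$. Thus $0<\tau<1$, $a=(1-\tau)I_3>0$, and

$$
H=-a\Big[2+\frac{3I_3(1+\nu)}{2K}\Big]\lambda_1=-a\Big[2-\frac{3(1-2\tau)}{2(1-\tau^2)}\Big]\lambda_1 .
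$$

The last bracket exceeds $1/2$. ∎

### 6.2. Necessity

Suppose that the conditions of Theorem 3 fail. We find $\lambda\neq0$, $T$ and $\varepsilon$ such that $\lambda(T)z(T)\le0$ whenever $x(0)=x_e$, $y(T)=0$ and $|u|\le\varepsilon$. This excludes STLC. Such trajectories stay within $O(\varepsilon)$ of $x_e$. Below, $C_0$ denotes constants independent of $T\le1$, while $C$ may depend on $T$.

*1) Condition (20) fails.* Choose $\lambda$ with $g_0(0)=-2$, and take $T$ so small that $g_0\le-1$ on $[0,T]$. By (18), $|w|+|\zeta|+|z|\le C_0\sqrt T\|v\|_2$. Formulas (9), (10) and (19) give

$$
D^2\lambda(T)z(T)\le(-1+C_0T+C\varepsilon)\|v\|_2^2 .
$$

It suffices to choose first $T$ and then $\varepsilon$ small.

*2) Condition (20) holds.* Then $m_2m_3=0$ or $U=\mathbb Rm$. In both cases $u_1m_2m_3\equiv0$, so $|f|\le C(\varepsilon|w|+R)$. By Lemma 4, we can choose $\lambda$ so that $H\le-1$ on $[0,T]$ for all small $T$.

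Let $V(t)=\int_0^tv$, and define $h\ge0$ by $\|V\|_2=\varepsilon h^{7/2}$. We have $|V'''|\le C\varepsilon$ and $h\le C$. On any subinterval of length $l$, comparison of $V$ with its quadratic Taylor polynomial gives

$$
l^j|V^{(j)}|\le C\big(l^{-1/2}\|V\|_2+\varepsilon l^3\big),\qquad j=1,2 .
$$

Taking $l$ to be a small fixed multiple of $h$, we get $|v|\le C\varepsilon h^2$ and $|\dot v|\le C\varepsilon h$. These bounds are trivial if $h=0$.

By (18), $|y|\le C\varepsilon h^2$ and $|\dot y|\le C\varepsilon h$. Equation (8) then gives $|z|\le C\varepsilon^2h^3$. Consequently,

$$
R\le C\varepsilon^3h^4\le C\varepsilon^2\|V\|_2,\qquad|r|\le C\varepsilon^4h^7=C\varepsilon^2\|V\|_2^2 .
$$

The second equation of (21) yields

$$
|\xi|\le C_0\sqrt T\|w\|_2+C\varepsilon(\|w\|_2+\|V\|_2).
$$

The first yields $KV=-w+\int_0^t(\xi-\sigma w)$, so $\|V\|_2\le C\|w\|_2$ for small $\varepsilon$. The boundary term in (22) vanishes because $w(T)=0$. Hence (10) and (22) give

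$$
D^2\lambda(T)z(T)\le(-1+C_0T+C\varepsilon)\|w\|_2^2,
$$

and we conclude as in the first case.

### 6.3. Sufficiency

Let $\mu=W=0$, and use only controls $u=u_0(m+m_1e_1)\in U$, where $m_1m_2m_3\ne0$. Fix $T>0$. We show that fast oscillations of the coil make $f$ act as a second input of fixed sign.

*Step 1: $\nu\ne0$ and $k<0$.* For this step only, scale the moments so that $I_1=1$. The equation $\mu=0$ gives $|\nu|<1$ and

$$
I_2=\tfrac12(1+\nu)(2-\nu),\quad I_3=\tfrac12(1-\nu)(2+\nu),\quad a=-\tfrac12\nu(1-\nu),\quad b=\tfrac12\nu(1+\nu).
$$

Equation (5) becomes

$$
m_2^2I_2(4-2\nu-3\nu^2)+m_3^2I_3(4+2\nu-3\nu^2)=0 .
$$

This forces $|\nu|>(\sqrt{13}-1)/3>2/3$.

Equation (5) also gives $am_2^2I_2^2+bm_3^2I_3^2=-K^2D<0$. Multiplying by $b/(aI_2^2)<0$, we obtain $bm_2^2+s^2am_3^2>0$, where $s=(2+\nu)/(2-\nu)$. Therefore

$$
am_3^2+4bm_2^2>(1-4s^2)\,am_3^2>0 .
$$

The last inequality holds because $a<0$ and $s>1$ when $\nu>0$, while $a>0$ and $0<s<1/2$ when $\nu<-2/3$. Thus $k<0$.

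*Step 2: averaging.* The first equation of (17) can be solved for $u_0$. So we may prescribe any $v$ that is small in $C^2$, and the corresponding control is small. Then

$$
f=-2\gamma\,v\ddot v+O\big(|w||\ddot v|+(|y|+|z|)(|y|+|\dot y|)\big), \tag{23}
$$

where $\gamma=m_1m_2m_3I_2I_3(I_3-I_2)/(2D^2)\ne0$. Start at $x_e$ and take

$$
v=N^{-3}\bar v(t)+N^{-5/2}\psi(t)\cos Nt,\qquad\bar v,\psi\in C_c^\infty(0,T).
$$

All the following estimates are uniform for $(\bar v,\psi)$ in a bounded subset of a finite-dimensional space.

By (17) and (18), $y,z=O(N^{-5/2})$, $\dot y=O(N^{-3/2})$ and $u=O(N^{-1/2})$. Hence $r=O(N^{-15/2})$ and $f=O(N^{-3})$. Since $\int_0^tv=O(N^{-3})$, the linear equations (21) give $w,\xi=O(N^{-3})$. Returning to (23), we find

$$
N^3f=2\gamma\psi^2\cos^2Nt+O(N^{-1/2}).
$$

The primitives of $N^3v$ and $N^3f$ thus converge uniformly to those of $\bar v$ and $\gamma\psi^2$. It follows that $N^3(w,\xi)$ converges uniformly to the solution of

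$$
\dot{\bar w}=\bar\xi-\sigma\bar w-K\bar v,\qquad\dot{\bar\xi}=\sigma\bar\xi+k\bar w+\gamma\psi^2,\qquad\bar w(0)=\bar\xi(0)=0. \tag{24}
$$

By (10), (22) and the Riemann–Lebesgue lemma,

$$
\big(N^3w(T),\,N^3\xi(T),\,N^6z(T)\big)\longrightarrow\Phi(\bar v,\psi):=\big(\bar w(T),\bar\xi(T),Z\big). \tag{25}
$$

Here $Z\in\mathbb R^2$ is defined by requiring that, for every adjoint solution, $D^2\lambda(T)Z$ equal the right-hand side of (22) with $(w,\xi,f)$ replaced by $(\bar w,\bar\xi,\gamma\psi^2)$.

*Step 3: a regular zero of $\Phi$.* Fix an open interval in $(0,T)$, a point $t_0$ in it, and a nonzero bump $\chi_0\ge0$ supported in it. For a fixed nonzero bump $\chi$ and small $l>0$, put

$$
\psi=l^{-1/2}\chi\Big(\frac{t-t_0}l\Big),\qquad\bar w=\pm l^{1/2}\psi^2+c_l\chi_0 .
$$

Choose $c_l$ so that $\int e^{-\sigma t}(k\bar w+\gamma\psi^2)\,dt=0$. This is possible because $k\ne0$, and $c_l=O(1)$.

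Define $\bar\xi$ by the second equation of (24), and then $\bar v$ by the first. All these functions are supported in the chosen interval. The quantities $\|\bar w\|_2$, $\|\bar\xi\|_\infty$ and $\int\psi^2$ stay bounded as $l\to0$. Only the term with $wf$ in (22) can grow, and

$$
l^{1/2}Z\longrightarrow\pm\frac\gamma D\Big(\int_{\mathbb R}\chi^4\Big)\theta(t_0).
$$

Since $\det(\theta,\dot\theta)=3\nu\ne0$, the direction of $\theta$ is not constant. Using four disjoint intervals, we obtain pairs $(\bar v_j,\psi_j)$ with $\Phi(\bar v_j,\psi_j)=(0,0,Z_j)$, where $Z_1,\dots,Z_4$ positively span $\mathbb R^2$.

For $\psi=0$, system (24) is controllable because $Kk\ne0$. Choose $v^1,v^2\in C_c^\infty(0,T)$ that steer it to $(1,0)$ and $(0,1)$. Consider the family

$$
\bar v=\sum_{j=1}^4c_j^2\bar v_j+d_1v^1+d_2v^2,\qquad\psi=\sum_{j=1}^4c_j\psi_j .
$$

On this family $\Phi=(d_1,d_2,Z(c,d))$ is polynomial, and $Z(c,0)=\sum c_j^4Z_j$. It therefore has a regular zero with $d=0$ and all $c_j>0$.

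*Step 4: conclusion.* Let $\Sigma$ and $\kappa$ be given by Lemma 1, and let $\varepsilon>0$. Fix $N$ so large that, on $\Sigma$, we have $|u|\le\varepsilon/2$ and the error in (25) is at most $\kappa/2$.

For $x^{(0)},x^{(1)}$ near $x_e$, add to $v$ the cubic polynomial that matches the required values of $(v,\dot v)$ at both ends, and start at $x^{(0)}$. If the two states are close enough to $x_e$, then $|u|\le\varepsilon$ by continuous dependence, and the map

$$
\big(N^3(w(T)-w^{(1)}),\ N^3(\xi(T)-\xi^{(1)}),\ N^6(z(T)-z^{(1)})\big)
$$

is within $\kappa$ of $\Phi$ on $\Sigma$. By Lemma 1 it has a zero. The corresponding control steers $x^{(0)}$ to $x^{(1)}$. ∎

## 7. Conclusion

For bodies satisfying the triangle inequalities, Theorems 1 and 3 decide small-time local controllability at the equilibrium of [1] for every mass distribution and every coil arrangement. Under condition (3), Theorem 1 decides it at all other equilibria, and Theorem 2 gives the exact controllability times of a flat body in the orbital plane. Arrangements violating (3) at equilibria with $u_e\ne0$ are not treated here. Another open direction is the design of time-varying stabilizing feedback from the normal form (8).
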